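# Spatial adaptation to windows of arbitrary shape in planar heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on an arbitrary finite design in the plane. The benchmark is an oracle that fits a constant near each design point and may use any compact connected window there. Its bias is measured in the supremum norm. Its variance is computed from the observations that stay connected to the point inside the least favourable half-plane. We show that one estimator attains the summed risk of this oracle up to a factor of order $\log n$. Risks are weighted by working variances, which are arbitrary but must dominate the Gaussian noise covariance up to a known factor. The order $\log n$ cannot be improved. The same upper bound holds in Hellinger loss for finite-dimensional likelihood models of polynomial size, including Gaussian noise with an unknown variance function. The worst-case factor becomes of order $n$ without the half-plane correction, in three dimensions, or for local linear fits.

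## 1 Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be distinct fixed points of $\mathbb R^2$, and suppose that we observe
$$
Y_i=f(X_i)+\xi_i,\qquad \xi\sim\mathcal N(0,\Sigma_0). \tag{1.1}
$$
Both $f$ and $\Sigma_0$ are unknown. The statistician has a working matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, which may be wrong. Local approximation estimates $f(x)$ by fitting a simple model, here a constant, in a window around $x$. The basic question is how close one can come to an oracle that chooses the best window at every point.

For nested windows the answer is given by Lepski's method [13, 15], and Spokoiny and Vial [22] calibrate its thresholds by propagation conditions. Serdyukova [21] extends this calibration to heteroscedastic noise known up to a relative error of order $1/\log n$. She assumes that the windows are nested and that their information matrices grow geometrically. She also points out that non-nested windows call for a different procedure. Such windows are needed to follow edges and thin structures, and they are widely used in image analysis [10, 19].

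In this paper we drop nestedness and allow **every compact connected window**. The design and the working variances are unrestricted. One correction to the oracle is needed, since a thin curve can join a point to any remote group of observations with the same mean. We therefore credit a window only with the information that remains connected to the point in every half-plane containing it. For a symmetric star-shaped window on a homoscedastic grid, this changes the variance by a factor of at most two.

Write $\mathcal R$ for the resulting summed ideal risk (Definition 2.1). We prove the following.

* Every function from the plane into a doubling metric space is approximated, at all design points and with the oracle's accuracy, by a function that is constant on $O(\mathcal R)$ triangles (Theorem 3.1).
* If $\Sigma_0\preceq\varkappa\Sigma$ with $\varkappa$ known, a penalized least squares estimator has weighted risk $O(\varkappa\mathcal R\log n)$. A polynomial-time version loses one more logarithm (Theorem 3.2).
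* A penalized likelihood estimator has summed squared Hellinger risk $O(\mathcal R\log n)$ in finite-dimensional families of polynomial size (Theorem 3.3). For polynomially bounded Gaussian parameters it needs no working variances (Corollary 3.4).
* In Theorem 3.2 the logarithm, the half-plane correction, planarity and the restriction to constant fits are all necessary (Proposition 3.5).

The comparison with a summed ideal risk goes back to Donoho and Johnstone [7]. The closest results for non-nested families are the selection rules of Kerkyacharian, Lepski and Picard [11], Goldenshluger and Lepski [9], and Lepski [14]. They treat parametrized families of kernels in homogeneous white noise. The bias in the oracle inequalities of [9, 14] is maximized over auxiliary kernels, so it depends on $f$ outside the window in question. Polzehl and Spokoiny [18] analyse the choice of windows for piecewise constant images with smooth edges. Oracles that know the region or the edge direction at a pixel are studied in [1, 16], again on classes of cartoon images.

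Penalized fitting on partitions is classical [4, 6, 12], and our statistical arguments are standard. The new step is Theorem 3.1, which turns unrelated local windows into one small partition. Our risk bounds are summed over the design, so they complement the pointwise bounds of [21] and do not imply them.

## 2 Estimation procedure

### 2.1 Windows and the ideal risk

Let $(\Theta,h)$ be a metric space and $\theta:\mathbb R^2\to\Theta$ an arbitrary function. Give each design point $x$ a weight $w_x>0$. The information in a set $U$ is
$$
B(U)=\sum_{x\in U}w_x,
$$
where the sum runs over design points. In model (1.1) we take $\Theta=\mathbb R$ with the usual distance, $\theta=f$ and $w_{X_i}=\sigma_i^{-2}$.

**Definition 2.1.** A *window* at a design point $x$ is any compact connected set $U\ni x$. For an open half-plane $H\ni x$, let $U_H$ be the connected component of $x$ in $U\cap H$. Put
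$$
b(x,U)=\sup_{t\in U}h(\theta(t),\theta(x)),\qquad B_x(U)=\min_{H\ni x}B(U_H).
$$
The *local* and *summed ideal risks* are
$$
R(x)=\inf_U\Big\{b(x,U)^2+\frac1{B_x(U)}\Big\},\qquad \mathcal R(\theta)=\sum_x w_xR(x). \tag{2.1}
$$

**Remark 2.1** (*Relation to the usual oracle*). If $\Sigma_0=\Sigma$, the weighted mean over $U$ has squared error risk at most $b(x,U)^2+1/B(U)$ at $x$. For windows with $B_x(U)\ge\rho B(U)$, the quantity $R(x)$ is at most $1/\rho$ times this bound. If $U$ is star-shaped about $x$, then $B_x(U)/B(U)$ is the Tukey depth of $x$ among the weighted observations in $U$. It is at least $1/2$ when these are symmetric about $x$. So (2.1) covers centred ellipses, rectangles and unions of sectors, with shapes that change arbitrarily from point to point.

### 2.2 Adaptive estimators

A *cell* is a nonempty set of design points cut out by an intersection of at most four open half-planes. Half-planes cut out at most $n^2$ subsets, so there are at most $n^8$ cells. Let $\mathcal P$ be the family of partitions of the design into cells, and let $|P|$ be the number of cells of $P$.

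For model (1.1) we assume:

**(A1)** *$\Sigma_0\preceq\varkappa\Sigma$ for a known $\varkappa\ge1$.*

The matrix $\Sigma_0$ need not be diagonal. Write $\|g\|^2=\sum_i g(X_i)^2/\sigma_i^2$. The estimator $\hat f$ minimizes
$$
\|Y-g\|^2+\operatorname{pen}(P),\qquad \operatorname{pen}(P)=16\varkappa|P|(1+9\log n), \tag{2.2}
$$
over $P\in\mathcal P$ and functions $g$ that are constant on the cells of $P$.

Our second model has independent observations
$$
Y_i\sim p_{\theta(X_i)}, \tag{2.3}
$$
where $\{p_\vartheta:\vartheta\in\Theta\}$ is a family of distinct densities. Here we use unit weights and the Hellinger distance, $h^2(\vartheta,\vartheta')=\int(\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}})^2$. The family is assumed to have polynomial size:

**(A2)** *For some $A\ge1$ there are a density $\bar p$ and a set $\Theta_n\subset\Theta$ with at most $n^A$ points such that every $\vartheta\in\Theta$ satisfies $p_\vartheta\le n^A\bar p$ and $h(\vartheta,\Theta_n)\le n^{-1/2}$.*

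Put $q_\vartheta=(1-1/n)p_\vartheta+\bar p/n$. The estimator $\hat\theta$ maximizes
$$
\sum_i\log q_{g(X_i)}(Y_i)-2(9+A)|P|\log n \tag{2.4}
$$
over $P\in\mathcal P$ and $\Theta_n$-valued functions $g$ that are constant on the cells of $P$.

**Remark 2.2** (*Computation*). The *recursive versions* of the two estimators use only partitions obtained from the whole design by repeatedly splitting a cell into two cells. Both criteria are additive over cells. Dynamic programming over the at most $n^8$ cells therefore computes these versions with polynomially many arithmetic operations and density evaluations. The degree of the polynomial is too large for practical use.

## 3 Theoretical study

### 3.1 From local windows to a triangulation

We need $\Theta$ to be finite-dimensional at small scales.

**(A3)** *There are an integer $\Lambda\ge1$ and $r_0\in(0,\infty]$ such that, for $r\le r_0$, every closed ball of radius $4r$ in $\Theta$ contains at most $\Lambda$ points with mutual distances greater than $r$.*

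The real line satisfies (A3) with $\Lambda=8$ and $r_0=\infty$. Any doubling space satisfies it with $r_0=\infty$.

**Theorem 3.1.** *Assume (A3), and let $n_0$ be the number of design points with $4R(x)>r_0^2$. For every planar design, all positive weights and every $\theta:\mathbb R^2\to\Theta$, there is a triangulation of a convex polygon with at most*
$$
7000\,\Lambda\,\mathcal R(\theta)+16n_0
$$
*triangles, together with values $\vartheta_T\in\Theta$, such that each design point $x$ is interior to a triangle $T$ with*
$$
h(\vartheta_T,\theta(x))\le28\Lambda\sqrt{R(x)}.
$$

The proof is given in Sections 4.1–4.3.

**Remark 3.1** (*Idea of the proof*). Fix a point and a half-plane containing it. The corresponding part of its ideal window either carries a fixed amount of ideal risk or contains a point with a much better window. In the second case we move to that point and repeat. The biases decrease geometrically, so their sum stays of the order of the first one. All parts that carry a fixed amount of risk can be pierced by $O(\mathcal R)$ points. Thus every design point reaches one of these few points, inside every half-plane, along a path on which $\theta$ hardly changes. This allows us to pull the boundaries between different values of $\theta$ taut without harming any design point.

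### 3.2 The oracle result under misspecified noise

**Theorem 3.2.** *In model (1.1) under (A1), for every planar design, all working variances and every $f:\mathbb R^2\to\mathbb R$,*
$$
\mathbb E\|\hat f-f\|^2\le C\varkappa\,\mathcal R(f)\log n,
$$
*where $C$ is an absolute constant. The recursive version satisfies the same bound with $\log^2n$ in place of $\log n$.*

The proof is given in Section 4.4.

**Remark 3.2.** Suppose, as in [21], that $\Sigma_0$ is diagonal and that the ratios of true to working variances lie in $[1-\delta,1+\delta]$ with $\delta<1$. Then one may take $\varkappa=2$. If the loss and the ideal risk are both computed from the true variances, the bound changes by a factor of at most $2(1-\delta)^{-2}$. So any fixed $\delta<1$ is tolerated, and $\delta$ need not be known.

### 3.3 Likelihood models and an unknown variance function

**Theorem 3.3.** *In model (2.3) under (A2) and (A3), for every planar design and every $\theta:\mathbb R^2\to\Theta$,*
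$$
\mathbb E\sum_i h^2\big(\hat\theta(X_i),\theta(X_i)\big)\le C\,\mathcal R(\theta)\log n,
$$
*where $C$ depends only on $A$, $\Lambda$ and $r_0$. The recursive version satisfies the same bound with $\log^2n$ in place of $\log n$.*

The proof is given in Section 4.4.

**Corollary 3.4.** *Let $Y_i\sim\mathcal N(f(X_i),\sigma^2(X_i))$ be independent. Assume only that $|f|\le n^a$ and $n^{-a}\le\sigma\le n^a$ on the plane, with $a\ge1$ known. Let $\hat f$ be the mean component of $\hat\theta$. Then*
$$
\mathbb E\sum_x\min\Big\{1,\frac{(\hat f(x)-f(x))^2}{\sigma^2(x)}\Big\}
\le C_a\log n\sum_x\inf_U\Big\{\sup_{t\in U}\Big[\frac{(f(t)-f(x))^2}{\sigma^2(x)}+\log^2\frac{\sigma(t)}{\sigma(x)}\Big]+\frac1{B_x(U)}\Big\},
$$
*where the sums run over the design and $B_x$ is computed with unit weights.*

*Proof.* For two normal laws,
$$
h^2=2-2\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big)
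\asymp\min\Big\{1,\frac{(\mu-\mu')^2}{\sigma^2}+\log^2\frac{\sigma'}{\sigma}\Big\}.
$$
To check the equivalence, reduce by affine invariance to $(\mu,\sigma)=(0,1)$. As a function of $(\mu',\log\sigma')$, the squared distance vanishes only at the origin, has a positive definite Hessian there, and tends to $2$ at infinity.

The equivalence gives (A3) with absolute constants. It also shows that a grid of polynomial size in $(\mu,\log\sigma)$ can serve as $\Theta_n$. Finally $\int\sup_\vartheta p_\vartheta\le5n^{2a}$, so (A2) holds with $A$ depending only on $a$. Apply Theorem 3.3. ∎

### 3.4 Lower bounds

We define a *local linear* version of (2.1) by two changes. The bias becomes the infimum of $\sup_U|f-\ell|$ over affine functions $\ell$ with $\ell(x)=f(x)$. The quantity $1/B(U_H)$ becomes the least variance of a linear estimator of $f(x)$ that uses the observations in $U_H$ and is unbiased for affine functions. As before, the worst half-plane counts.

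**Proposition 3.5.** *Let $\Sigma_0=\Sigma$ be known. In each case below there are designs and variances, with $n$ arbitrarily large, for which every estimator $\tilde f$ satisfies*
$$
\sup_f\frac{\mathbb E\|\tilde f-f\|^2}{\mathcal R(f)}\ge c\,\psi_n,
$$
*where $c>0$ is an absolute constant.*

1. *For Definition 2.1, $\psi_n=\log n$, already on a square grid with unit variances.*
2. *If $B_x(U)$ is replaced by $B(U)$, then $\psi_n=n$.*
3. *In $\mathbb R^3$, with half-spaces in place of half-planes, $\psi_n=n$.*
4. *For the local linear version in the plane, $\psi_n=n$.*

The proof is given in Section 4.5. The raw observations have risk $n$, so in the last three examples no estimator improves on them by more than a constant factor, although the ideal risk is bounded.

## 4 Appendix

### 4.1 A piercing lemma

A *cap* of an open set $\Omega\subset\mathbb R^2$ is a connected component of $\Omega\cap H$, where $H$ is an open half-plane.

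**Lemma 4.1.** *Let $\mu$ be a finitely supported measure on $\Omega$ with total mass $M$. Some set of at most $82M$ points of its support meets every cap $K$ with $\mu(K)\ge1$.*

That planarity yields piercing sets of linear size is known from Pyrga and Ray [20]. The parity and counting arguments below follow the treatment of pseudo-discs in [5]. We use the Hanani–Tutte theorem [23]: a graph is planar if it has a drawing in which any two edges without a common end cross an even number of times.

*Proof.* For a sequence $z_1,\dots,z_s$ in $\Omega$, call $\{i:z_i\in K\}$ the *trace* of the cap $K$.

*Step 1: there are at most $3s$ two-element traces.* We show that they form a planar graph. A trace $\{i,j\}$ with $z_i=z_j$ is an isolated edge and can be ignored. Draw each other trace as a simple polygonal arc inside a corresponding cap, with the arcs in general position.

Let $\alpha\subset K\subset H$ and $\alpha'\subset K'\subset H'$ be the arcs, caps and half-planes of two disjoint traces. All crossings of $\alpha$ and $\alpha'$ lie in $K\cap K'$. The ends of $\alpha$ are outside $K'$, so $\alpha\cap K'$ consists of subarcs with both ends in $H\cap\partial H'$. Likewise, $\alpha'\cap K$ consists of subarcs with both ends in $H'\cap\partial H$.

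Take one subarc of each kind and close it by its chord. The first polygon lies in $H$ and the second in $H'$. The first chord misses $H'$ and the second misses $H$, so the chords add no crossings. Two closed polygons cross an even number of times. Summing over pairs of subarcs shows that $\alpha$ and $\alpha'$ cross an even number of times, and planarity follows.

*Step 2: there are at most $276s$ three-element traces.* Let $G$ be the graph of pairs contained in a trace of size at most three. Keep each index independently with probability $1/2$. Each edge of $G$ becomes a trace of the subsequence with probability at least $1/8$. By Step 1, $G$ has at most $12s$ edges.

The same bound applies to every subsequence. Hence every induced subgraph of $G$ has a vertex of degree at most $24$. Deleting such vertices one at a time shows that $G$ has at most $\binom{24}2s=276s$ triangles.

*Step 3.* Call a cap heavy if $\mu(K)\ge1$. We may assume $M\ge1$. Draw $Z_1,Z_2,\dots$ independently from $\mu/M$, and select the first point to fall in each heavy cap. Let $u_s$ be the probability that some heavy cap contains $Z_{s+1}$ but none of $Z_1,\dots,Z_s$. The expected number of selected points is at most $\sum_{s\ge0}u_s$.

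On that event, $Z_{s+2}$ and $Z_{s+3}$ fall in the same cap with conditional probability at least $M^{-2}$. Then $\{s+1,s+2,s+3\}$ is a trace of the first $s+3$ points. Exchangeability and Step 2 give
$$
u_s\le M^2\,\frac{276(s+3)}{\binom{s+3}3}=\frac{1656M^2}{(s+1)(s+2)}.
$$
With $s_0=\lfloor41M\rfloor$ we obtain $\sum_su_s\le s_0+1656M^2/(s_0+1)\le82M$. ∎

### 4.2 A straightening lemma

Let $S$ be a finite set of points with distinct abscissae. The vertical lines through them are called *walls*, and they cut the plane into open *slabs*. Assume that no design point lies on a wall or on a line through two points of $S$.

A *map* consists of a set $\Gamma$ and a locally constant labelling of $\mathbb R^2\setminus\Gamma$, subject to these conditions:

* $\Gamma$ is the union of $S$ and finitely many segments, and it contains no design point;
* $\Gamma\setminus S$ is a disjoint union of simple closed polygons and simple open arcs with ends in $S$;
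* $\Gamma\setminus S$ meets the walls in finitely many points, called *crossings*, and passes from one side to the other at each of them.

For each design point $x$, some labels are declared *bad*. Let $F_x$ be the closure of the set of points with labels bad for $x$. Given an open half-plane $H\ni x$, an *$(x,H)$-path* is a polygonal path from $x$ to $S$ that meets $F_x\cup S$ only at its last point and meets the walls only at points of $H$. The map is *admissible* if such a path exists for all $x$ and $H$.

**Lemma 4.2.** *If an admissible map exists, then $\operatorname{conv}S$ has a labelled triangulation with vertex set $S$ in which every design point is interior to a triangle whose label is not bad for it.*

Making vertical shortcuts first and then pulling taut is a known way to shorten homotopic paths; see Efrat, Kobourov and Lubiw [8]. Here we must also control what happens to the design points.

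*Proof.* The last point of an $(x,H)$-path lies on a wall, hence in $H$. So every design point lies in $\operatorname{conv}S$.

The walls cut $\Gamma$ into *strands*, each running inside one slab. Choose an admissible map with the fewest crossings and, subject to this, the fewest strands.

*Step 1: every strand joins two different walls.* Suppose that a strand $\sigma$ is closed or has both ends $p,q$ on one wall $L$. Let $D$ be the open region enclosed by $\sigma$, together with $[p,q]$ in the second case. Choose $\sigma$ so that $D$ has the least area. A strand meeting $D$ would enclose a smaller region, so $D\cap\Gamma=\emptyset$. In particular, there is no crossing strictly between $p$ and $q$. Let $c$ be the label of $D$, and $c'$ the label on the other side of $\sigma$. By symmetry we may assume that $D$ lies to the right of $L$.

We replace a part $\alpha$ of $\Gamma$ by a set $\beta$ as follows.

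(a) If $\sigma$ is closed or $p=q$, take $\alpha=\sigma\setminus S$ and $\beta=\emptyset$. Note that $p=q$ forces $p\in S$.

(b) If $p\ne q$ and $[p,q]$ misses $S$, extend $\sigma$ along $\Gamma$ to points $p',q'$ slightly to the left of $L$. Let $\alpha$ be the extended arc and $\beta=[p',q']$.

(c) If $p\neq q$ and $[p,q]$ contains $s\in S$, extend $\sigma$ in the same way and take $\beta=[p',s]\cup[s,q']$. An end of $\sigma$ that equals $s$ is not extended.

Let $E$ be the open region between $\alpha$ and $\beta$, with $E=D$ in case (a). For short enough extensions, $E$ has label $c$, the open segments of $\beta$ miss $\Gamma$, and $\overline E\setminus D$ contains no design point. Remove $\alpha$, keeping its ends and the points of $S$, add $\beta$, and give $E$ the label $c'$. The result is a map with fewer crossings or, in case (a), with the same crossings and fewer strands. We obtain a contradiction by showing that it is admissible.

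Fix $x$. The set $F_x$ can grow only if $c'$ is bad for $x$ and $c$ is not. In that case the old set $F_x$ contains $\alpha$, and the new one is $F_x\cup\overline E$.

First, $x\notin D$. Otherwise no path could leave $D$ when $\sigma$ is closed. When $\sigma$ has its ends on $L$, take $H$ to be the open half-plane to the right of $L$. An $(x,H)$-path can meet neither $\sigma$ nor $L$, so again it cannot leave $D$. As $D$ misses $S$, this is impossible.

Now take any old $(x,H)$-path. In case (a) it cannot enter $E$. In the other cases it can enter and leave $\overline E$ only through $\beta$.

In case (b), replace each visit to $\overline E$ by a segment running along $\beta$ just outside $E$. This segment has label $c$ and meets no wall.

In case (c) with $s\in H$, nothing is needed if the path first meets $\overline E$ at $s$. Otherwise, stop it just before its first visit and continue straight to $s$ alongside $\beta$.

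In case (c) with $s\notin H$, the path ends outside $\overline E$. The convex set $L\cap H$ misses one of $[p,s]$ and $[s,q]$, and the path cannot cross that segment. Hence each visit to $\overline E$ begins and ends on the same open segment of $\beta$, and it can be bypassed as in case (b). This proves Step 1.

*Step 2: pulling the arcs taut.* By Step 1, $\Gamma$ consists of $S$ and *chains*. A chain joins two points of $S$ and crosses each intermediate wall once, above or below the point of $S$ on it. In each slab the strands are ordered from bottom to top and divide the slab into labelled *bands*.

For a chain $\gamma$, let $\gamma^*$ minimize $\int(g')^2$ over Lipschitz functions $g$ whose graph has the same ends as $\gamma$ and passes weakly on the same side of each intermediate point of $S$. The minimizer exists, is unique, and is linear in every slab. Its graph has corners only at points of $S$. Its slope can increase only at a point of $S$ below which $\gamma$ passes, because otherwise the corner could be raised.

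Suppose that $\gamma_1$ lies below $\gamma_2$ in one slab. Then it does so in all common slabs. We claim that $\gamma_1^*\le\gamma_2^*$ on the common range. At the ends of that range this follows from the constraints. Inside it, replace $\gamma_1^*$ by the minimum and $\gamma_2^*$ by the maximum of the two functions. All constraints remain satisfied and the sum of the two integrals is unchanged. Uniqueness proves the claim.

The graphs of the $\gamma^*$, subdivided at the points of $S$, therefore form a plane straight-line graph on $S$. They divide each slab into straightened bands, possibly empty, which inherit the labels of the original bands in the same order.

These labels agree across the walls. Indeed, let $t$ be a point of a wall that lies on none of the graphs and, say, above the point of $S$ on that wall. The chains whose straightened graphs pass above $t$ cross the wall. They are the top $k$ chains in both adjacent slabs, for some $k\ge0$. The two original bands numbered $k+1$ from the top are joined across the wall just below the $k$th crossing, or far up if $k=0$. So they have the same label.

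Complete the straight-line graph to a triangulation of $\operatorname{conv}S$. Each triangle then has a single label.

*Step 3: no design point receives a bad label.* Suppose that the straightened band containing $x$ has a label bad for $x$. The original band containing $x$ does not, so the two are different. By symmetry assume that the former comes higher in the order, and let $\gamma$ be its lower chain. Then $x$ lies below $\gamma$ and strictly above $\gamma^*$. The label on the upper side of a chain is constant, so $\gamma\subset F_x$.

Let $\ell$ be the line carrying the piece of $\gamma^*$ under $x$, and let $H$ be the open half-plane above $\ell$. Follow $\gamma^*$ from that piece in both directions until it ends or has a corner where the slope increases. This happens at two points $s_-,s_+\in S$. Between them $\gamma^*$ is concave, so it lies weakly below $\ell$.

Consider the region below $\gamma$ between the walls through $s_-$ and $s_+$. It contains $x$. Its two vertical sides lie weakly below $s_-$ and $s_+$, so they miss $H$. Every point of $S$ in the closure of the region lies weakly below $\gamma^*$, so it also misses $H$. An $(x,H)$-path can thus neither leave the region nor end in its closure. This contradicts admissibility. ∎

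### 4.3 Proof of Theorem 3.1

Write $\theta_x=\theta(x)$. For each design point choose an integer power $r_x$ of two with $\sqrt{R(x)}<r_x\le2\sqrt{R(x)}$. Then choose a window $U_x$ with
$$
b(x,U_x)\le r_x,\qquad B_x(U_x)\ge r_x^{-2}. \tag{4.1}
$$

Tile the plane by closed regular hexagons so small that none meets two disjoint members of the finite family consisting of all $U_x$ and all $\{x\}$. After a generic rotation and shift, the vertices of the tiling have distinct abscissae. We may also assume that no design point lies on a line through two vertices or on a vertical line through one.

*Step 1: classes and layers.* Fix a power of two $r\le r_0$ and consider the points with $r_x=r$. Among their values $\theta_x$, choose a maximal set of centres with mutual distances greater than $r$. Assign each point to a centre within distance $r$ of its value. This divides the points into *classes* of scale $r$. Values within a class differ by at most $2r$.

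By (A3) and greedy colouring, these classes can be divided into $\Lambda$ *layers*, so that centres in the same layer are more than $4r$ apart.

The *hexagons of a class* $Q$ are those that meet some $U_x$ with $x\in Q$. Let $\Omega_Q$ be the interior of their union. It contains all these windows. If two classes of scale $r$ share a hexagon, then two of their windows intersect, and their centres are at most $4r$ apart. So different classes in one layer share no hexagon.

A design point $y\in\Omega_Q$ lies in one of the windows of $Q$. Hence
$$
h(\theta_y,\theta_x)\le3r\qquad\text{for all }x\in Q. \tag{4.2}
$$

*Step 2: anchors.* For a class $Q$ of scale $r$, let $\mu_Q$ give mass $r^2w_y$ to each design point $y\in\Omega_Q$ with $r_y\ge r$. A point belongs to at most $\Lambda$ sets $\Omega_Q$ of each scale, so
$$
\sum_Q\mu_Q(\Omega_Q)\le\frac43\Lambda\sum_yw_yr_y^2\le\frac{16}3\Lambda\mathcal R(\theta).
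$$
Apply Lemma 4.1 to each pair $(\Omega_Q,\mu_Q)$. Let $S_0$ consist of all the points obtained and of the design points with $r_x>r_0$. We call its elements *anchors*. Then
$$
|S_0|\le82\cdot\frac{16}3\Lambda\mathcal R(\theta)+n_0. \tag{4.3}
$$

Let $x\in Q$ and let $H\ni x$ be an open half-plane. By (4.1), the component $K$ of $x$ in $\Omega_Q\cap H$ satisfies $B(K)\ge r_x^{-2}$. If all its design points have $r_y\ge r_x$, then $\mu_Q(K)\ge1$. This gives the following alternative:

$(*)$ *$K$ contains an anchor or a design point $y$ with $r_y\le r_x/2$.*

*Step 3: labels.* Label the hexagon containing an anchor $s$ by $s$. Process the layers in order of increasing scale. Within a class $Q$, repeatedly give an unlabelled hexagon of $Q$ the label of an adjacent labelled hexagon of $Q$. The windows are connected, so by $(*)$ each component of $\Omega_Q$ contains a hexagon labelled before this layer. Hence all hexagons of $Q$ receive labels.

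Let $d$ be the sum of $4r$ over all layers processed so far, including that of $Q$, where $r$ denotes the scale of a layer. We claim that every label $s$ on a hexagon of $Q$ satisfies $h(\theta_s,\theta_x)\le d$ for all $x\in Q$.

The label was inherited from a hexagon $T$ of $Q$ that was labelled earlier. If $T$ contains $s$, use (4.2). Otherwise $T$ belongs to a class $Q'$ of an earlier layer. Then $T$ meets windows $U_y$ and $U_{x'}$ with $y\in Q'$ and $x'\in Q$. These windows intersect, so $h(\theta_y,\theta_{x'})\le2r$ and $h(\theta_y,\theta_x)\le4r$. The claim follows by induction. There are at most $\Lambda$ layers of each scale, and therefore
$$
h(\theta_s,\theta_x)\le8\Lambda r_x. \tag{4.4}
$$

Take a finite connected patch of hexagons, with connected complement, that contains all labelled hexagons. Extend the labels to this patch through adjacent hexagons. The patch is now divided into $|S_0|$ connected clusters. Treat its complement as one more cluster, labelled by any anchor.

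The edges between different clusters form a plane graph with $|S_0|+1$ faces and with all degrees equal to two or three. By Euler's formula it has at most $2|S_0|$ vertices of degree three. Let $S$ consist of these vertices and the six vertices of each anchor's hexagon, so that $|S|\le8|S_0|$. The graph, the set $S$ and the labels form a map in the sense of Section 4.2.

*Step 4: admissibility.* Declare the label $s$ bad for $x$ if
$$
h(\theta_s,\theta_x)>(8\Lambda+6)r_x.
$$
Fix $x$ with $r_x\le r_0$ and an open half-plane $H\ni x$. Apply $(*)$ repeatedly with the same $H$. This gives points $x=y_0,y_1,\dots,y_k$ with $r_{y_j}\le2^{-j}r_x$. It also gives a polygonal path in $H$ from $x$ to an anchor, contained in the sets $\Omega_Q$ of their classes.

By (4.2), $h(\theta_{y_j},\theta_x)\le6r_x$ for all $j$. By (4.4), no hexagon of these classes has a label bad for $x$. The path therefore misses $F_x$.

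The anchor lies in $H$, so some vertex of its hexagon lies in $H$. Continue the path straight to that vertex, and then stop it at its first point in $S$. The result is an $(x,H)$-path. If $r_x>r_0$, then $x$ is itself an anchor and the last segment suffices.

Lemma 4.2 now gives a triangulation with at most $2|S|\le16|S_0|$ triangles. Put $\vartheta_T=\theta_s$ when $T$ has label $s$. The bound on the number of triangles follows from (4.3). The error bound follows from $(8\Lambda+6)r_x\le28\Lambda\sqrt{R(x)}$. ∎

### 4.4 Proofs of the risk bounds

The triangulation of Theorem 3.1, with $m$ triangles say, induces a partition $P\in\mathcal P$ with $|P|\le m$. We first show that $P$ has a recursive refinement with $O(m\log n)$ cells. The construction is that of Paterson and Yao [17].

By Section 4.3, $m\le16n$, and no design point lies on an edge or on a vertical line through a vertex. Start with a large rectangle and proceed in rounds. First cut each current trapezoid along all edges that cross its full width. Then cut each trapezoid whose interior still meets an edge by a vertical line, placed at a median of the vertex abscissae strictly inside its horizontal range.

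The horizontal ranges of the trapezoids active in a round coincide or do not overlap. An edge that survives the first stage in a trapezoid has an end inside its range. It therefore survives in at most two trapezoids. So each round makes $O(m)$ cuts, and there are $O(\log n)$ rounds. Discarding empty pieces gives the refinement.

*Proof of Theorem 3.2.* This is the usual model selection argument; compare [4]. Let $g$ be constant on the cells of a permitted partition $P$, and let $\hat P$ be the selected partition. For any partition $P'$, let $\chi_{P'}$ be the norm of the orthogonal projection of $\xi$ onto the span of $g$ and the indicators of the cells of $P'$. Projections refer to the scalar product of $\|\cdot\|$. By (2.2),
$$
\|\hat f-f\|^2\le\|g-f\|^2+2\chi_{\hat P}\|\hat f-g\|+\operatorname{pen}(P)-\operatorname{pen}(\hat P).
$$
Also $2\chi_{\hat P}\|\hat f-g\|\le4\chi_{\hat P}^2+\frac12\|\hat f-f\|^2+\frac12\|g-f\|^2$. Hence
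$$
\|\hat f-f\|^2\le3\|g-f\|^2+2\operatorname{pen}(P)+2\max_{P'}\{4\chi_{P'}^2-\operatorname{pen}(P')\}.
$$

By (A1), $\mathbb E\exp(\chi_{P'}^2/4\varkappa)\le2^{(|P'|+1)/2}\le e^{|P'|}$. There are at most $n^{8k}$ partitions with $k$ cells. By Jensen's inequality, the expectation of the maximum is at most
$$
16\varkappa\log\sum_{k\ge1}n^{8k}n^{-9k}\le0.
$$

Theorem 3.1, with $\Lambda=8$ and $n_0=0$, supplies $g$ and $P$ with $\|g-f\|^2+|P|\le C\mathcal R(f)$. This proves the first bound. For the second, use the recursive refinement of $P$. ∎

*Proof of Theorem 3.3.* We use the argument for penalized likelihood from [2, 12]. Index the candidates $(P,g)$ in (2.4) by $j$. Let $q_j$ be the corresponding product density and put $\Delta_j=(9+A)|P|\log n$. Then $\sum_je^{-\Delta_j}\le1$.

Let $p$ be the true joint density, $a_j=\int\sqrt{pq_j}$, and $\hat\jmath$ the selected index. For every $j$, at the observed sample,
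$$
-2\log a_{\hat\jmath}\le\log\frac p{q_j}+2\Delta_j+2\log\sum_k\frac{e^{-\Delta_k}}{a_k}\sqrt{\frac{q_k}p}.
$$
The last term has nonpositive expectation by Jensen's inequality. The left side is at least $\sum_ih^2(p_{\theta(X_i)},q_{\hat\theta(X_i)})$. Since $h^2(p_\vartheta,q_\vartheta)\le2/n$, we obtain
$$
\mathbb E\sum_ih^2(\hat\theta(X_i),\theta(X_i))\le2\operatorname{KL}(p,q_j)+4\Delta_j+4. \tag{4.5}
$$

Take the function given by Theorem 3.1 and round its values to $\Theta_n$, obtaining $g$. We have $n_0\le4\mathcal R(\theta)/r_0^2$, so $|P|\le C\mathcal R(\theta)$. Also $R(x)\ge1/n$, which gives $\mathcal R(\theta)\ge1$ and
$$
h(p_{\theta(x)},q_{g(x)})\le31\Lambda\sqrt{R(x)}.
$$

For any two densities, $\operatorname{KL}(p',q')\le(2+\log\|p'/q'\|_\infty)\int(\sqrt{p'}-\sqrt{q'})^2$; see [3, Lemma 5]. By (A2), $p_{\theta(x)}/q_{g(x)}\le n^{A+1}$. So the right side of (4.5) is at most $C\mathcal R(\theta)\log n$. Passing to the recursive refinement multiplies $\Delta_j$ by $O(\log n)$ and leaves $q_j$ unchanged. ∎

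### 4.5 Proof of Proposition 3.5

*Case 1.* Take the $N\times N$ grid with $N\ge256$, and put $s=\lfloor\sqrt N\rfloor$. Choose $s$ disjoint blocks of $s$ points in a middle row. Let $f$ equal $a=\frac12\sqrt{\log s}$ at one point of each block, and zero elsewhere in the plane.

Each of these $s$ points contributes at most $1$ to $\mathcal R(f)$. The other points of the row use centred vertical segments and contribute $O(1)$ in total. Every remaining point uses the largest centred axis-parallel rectangle within its half of the grid. These points contribute at most $C\sum_{i,j\le N}(ij)^{-1}\le C\log^2N$. Thus $\mathcal R(f)\le Cs$.

Choose the positions in the blocks independently and uniformly. In one block, two hypotheses have Kullback–Leibler divergence $a^2$ and distance $\sqrt2a$. By Fano's inequality, the position is misidentified with probability at least $1-(a^2+\log2)/\log s\ge1/2$. The Bayes risk is therefore at least $sa^2/4\ge cs\log n$.

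In the remaining cases we construct functions $f_\omega$ with bounded ideal risk. Each has $M\asymp n$ *free* design points of unit variance, whose values are independent binary choices at distance at least one. The values at all other design points do not depend on $\omega$. The Bayes risk is then at least $cM$, which proves the claims.

*Case 2.* Put $n$ free points on a line, with values $0$ or $1$. Join the points of value $1$ by a comb above the line, and those of value $0$ by a comb below it. Let $f_\omega$ be the indicator of the upper comb. With the combs as windows, the modified ideal risk is at most $2$.

*Case 3.* Put $n-8$ free points inside the intersection of two tetrahedra. Let the eight vertices be design points of variance $1/n$, and let no four design points be coplanar. Join each free point of value $1$ to the vertices of the first tetrahedron by segments. Join each free point of value $0$ to those of the second. Segments of different kinds are disjoint.

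Let $f_\omega$ equal $1$ on the segments and vertices of the first kind, and $0$ elsewhere. Every open half-space containing a free point contains one of its four segments. So $R\le1/n$ at each free point, and $\mathcal R(f_\omega)\le9$.

*Case 4.* The free points are $(4k,0)$ for $k=1,\dots,M$, with values $\omega_k=\pm1$. Fix small $\eta,\tau>0$, and call the four horizontal lines $y=\pm1$ and $y=\pm(1+\eta)$ *rails*. On each rail place the design points $(4k\pm y,y)$ with variance $\tau$. Add two points of variance $\tau^2$ at each end of each rail, beyond all the others. Then $n=9M+16$.

Set $f_\omega(t,y)=t\operatorname{sign}y$ on the rails. On the segment
$$
I_k=\{(4k+\omega_ky,\,y):|y|\le1+\eta\},
$$
away from the rails, set $f_\omega=4ky+\omega_k$. Set $f_\omega=0$ elsewhere.

The sixteen end points contribute at most $1$ each. Any other rail point uses the part of its rail between the end points as a window. The bias is zero, and every half-plane retains one pair of end points. Its contribution is therefore at most $C(M)\tau$.

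The $k$th free point uses $I_k$, with bias at most $(4M+1)\eta$. Every half-plane retains one half of $I_k$, which contains two rail points. The variance is therefore at most $C(\eta)\tau$. Choosing first $\eta$ and then $\tau$ small gives an ideal risk of at most $17$. ∎
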